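# A short proof of asymptotic normality in local polynomial expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adam and Gijbels (2022) stated an asymptotic normality theorem for the local polynomial estimator, of degree $p$, of a conditional expectile and its derivatives. We give a short proof under their assumptions, with one necessary correction. Secant slopes of the score turn the estimating equation into an exact weighted least squares equation. This identity gives the bias when applied to the population, and the limit law when applied to the sample. No convexity lemma or empirical process theory is needed. The published statement allows all bandwidths with $h\to0$ and $nh\to\infty$, and in that generality it is false. We prove it unchanged when $nh^{2p+3}$ is bounded, and for all these bandwidths after adding a nonrandom $o(1)$ term to the bias coefficient. For expectiles other than the mean, the bound on $nh^{2p+3}$ cannot be relaxed without further assumptions.

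**Keywords** Asymptotic normality · Bias expansion · Expectile regression · Local polynomial fitting · Weighted least squares

## 1 Introduction

Regression expectiles describe how a covariate acts on the whole conditional distribution of a response. Newey and Powell (1987) defined them through an asymmetric squared loss. This loss combines naturally with local polynomial fitting, for which Fan and Gijbels (1996) is the standard reference. Yao and Tong (1996) treated the local linear expectile estimator. Adam and Gijbels (2022) considered an arbitrary degree $p$, and their Theorem 1 asserts asymptotic normality of the estimated curve and its first $p$ derivatives.

The obstacle in proving such a result is that the loss has no second derivative at zero, except in the case of the mean. Following Fan et al. (1994), Adam and Gijbels approximate the criterion by a quadratic function and apply the convexity lemma of Pollard (1991). Hjort and Pollard (1993) give the most economical form of that method known to us. Hong (2003) and Kong et al. (2010) derive Bahadur representations for general local polynomial M-estimators, by longer arguments that also yield rates for the remainder. For a single expectile there is a shortcut, since it is a quantile of a transformed distribution (Jones 1994; Daouia et al. 2022). That argument uses the ordering of the real line and does not directly handle a vector of coefficients.

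The purpose of this paper is to obtain the theorem from one algebraic identity. Apart from dominated convergence and Chebyshev's inequality, the only probabilistic tools are the Lindeberg–Feller theorem and Slutsky's lemma.

The published theorem needs a correction when the bandwidth is large, and we determine exactly when it holds. Under its assumptions we prove (i) asymptotic normality, with the published variance and an exact nonrandom centring, whenever $h\to0$ and $nh\to\infty$, and (ii) a necessary and sufficient condition for the published centring to be valid. The condition is met whenever $nh^{2p+3}=O(1)$. Every true instance of the published theorem is therefore covered.

Several ingredients come from earlier work. Mean value linearization of an estimating equation is classical (Cramér 1946). Two-sided curvature bounds for the expectile loss were used by Gu and Zou (2016). That only observations near the kink contribute to the linearization error is used by Holzmann and Klar (2016) and Fernandes et al. (2026). Guerre and Sabbah (2012) centre local polynomial quantile estimators at the population minimizer and study the bias through its first-order condition. Our contribution is to combine these ideas so that a single lemma serves for consistency, bias and linearization.

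Section 2 defines the estimator and derives the identity. The theorem is stated in Sect. 3, and Sect. 4 examines large bandwidths. Section 5 compares the proof with earlier ones. The complete proof of the theorem consists of Sect. 2 and Appendices A.1 and A.2.

## 2 Local polynomial expectile regression

### 2.1 The estimator and its population version

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with joint density $f(v,y)=f_X(v)f_{Y|X}(y|v)$. Fix $\omega\in(0,1)$ and put

$$w(y)=2\,|\omega-\mathbb 1\{y\le0\}|,\qquad Q_\omega(y)=\tfrac12w(y)y^2,\qquad \psi(y)=Q_\omega'(y)=w(y)y .$$

The score $\psi$ is continuous, and it is linear on each side of zero. Both slopes lie in $[a,2]$, where $a=2\min(\omega,1-\omega)>0$. The conditional expectile $\tau_\omega(v)$ is determined by

$$\mathrm E[\psi(Y-\tau_\omega(v))\mid X=v]=0. \tag{1}$$

Fix a point $x$, a degree $p\ge0$, a bandwidth $h=h_n>0$, and a kernel $K\ge 0$ that vanishes outside a compact interval $I$. Write $U_i=(X_i-x)/h$. The estimator of $\tau_\omega^{(j)}(x)$ is $\widehat\tau_\omega^{(j)}(x)=j!\,\widehat\beta_j$, where $(\widehat\beta_0,\dots,\widehat\beta_p)$ minimizes

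$$\sum_{i=1}^nQ_\omega\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x)^j\Big)K(U_i).$$

Let $b_k=\tau_\omega^{(k)}(x)/k!$ and

$$\mathbf z=(1,u,\dots,u^p)^{\mathrm T},\qquad \widehat{\boldsymbol\theta}=(h^j\widehat\beta_j)_{j=0}^p,\qquad \boldsymbol\theta^\circ=(h^jb_j)_{j=0}^p .$$

For a function $G(u,y)$ on $I\times\mathbb R$, define the local sample average and its expectation by

$$\widehat M[G]=\frac1{nh}\sum_{i=1}^nK(U_i)G(U_i,Y_i),\qquad M_h[G]=\iint K(u)G(u,y)f(x+hu,y)\,\mathrm dy\,\mathrm du .$$

The second formula also defines $M_0$. Below, $M$ stands for either $\widehat M$ or $M_h$.

Suppose that $M[1+y^2]$ is finite and $M[\mathbf z\mathbf z^{\mathrm T}]$ is positive definite. Then $\boldsymbol\theta\mapsto M[Q_\omega(y-\mathbf z^{\mathrm T}\boldsymbol\theta)]$ is differentiable and strictly convex. It tends to infinity with $\|\boldsymbol\theta\|$, because $Q_\omega(y)\ge ay^2/2$. It thus has a unique minimizer, which solves

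$$M[\mathbf z\,\psi(y-\mathbf z^{\mathrm T}\boldsymbol\theta)]=\mathbf 0. \tag{2}$$

For $M=\widehat M$ the solution is $\widehat{\boldsymbol\theta}$. For $M=M_h$ it is a nonrandom vector, denoted by $\boldsymbol\theta_h$. Under the assumptions of Sect. 3, Lemma 1 shows that the two conditions hold for $M_h$ when $h$ is small, and for $\widehat M$ with probability tending to one. The value of the estimator on the exceptional event plays no role.

### 2.2 An exact weighted least squares equation

Let $\boldsymbol\theta$ solve (2). We compare the fit $\mathbf z^{\mathrm T}\boldsymbol\theta$ with a bounded reference curve

$$s(u)=\mathbf z^{\mathrm T}\boldsymbol\alpha+r(u).$$

Let $W=W(u,y)$ be the secant slope of $\psi$ between the residuals $y-s(u)$ and $y-\mathbf z^{\mathrm T}\boldsymbol\theta$, with $W=w(y-s(u))$ when they coincide. By definition,

$$\psi(y-s)-\psi(y-\mathbf z^{\mathrm T}\boldsymbol\theta)=W\,\{\mathbf z^{\mathrm T}(\boldsymbol\theta-\boldsymbol\alpha)-r\},\qquad a\le W\le2 .$$

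Multiplying by $\mathbf z$, applying $M$ and using (2) gives

$$M[W\mathbf z\mathbf z^{\mathrm T}]\,(\boldsymbol\theta-\boldsymbol\alpha)=\mathbf V+M[W\mathbf z\,r],\qquad\text{where }\ \mathbf V=M[\mathbf z\,\psi(y-s)]. \tag{3}$$

This identity is exact. The weights depend on $\boldsymbol\theta$, but their bounds do not, and this yields consistency. Consistency in turn shows that $W$ equals the fixed weight $w(y-\tau_\omega(x))$ outside a thin strip around $y=\tau_\omega(x)$. Lemma 2 carries out these two steps.

## 3 Asymptotic results

Let $\mu_k=\int u^kK(u)\,\mathrm du$ and $\nu_k=\int u^kK^2(u)\,\mathrm du$. With indices $0\le k,l\le p$, put

$$\mathbf S=(\mu_{k+l}),\quad \widetilde{\mathbf S}=(\mu_{k+l+1}),\quad \mathbf S^*=(\nu_{k+l}),\quad \mathbf c_p=(\mu_{p+1+k}),\quad \widetilde{\mathbf c}_p=(\mu_{p+2+k}).$$

The matrix $\mathbf S$ is positive definite when $K$ is a density, since a nonzero polynomial has finitely many zeros. Let $\mathbf e_1,\dots,\mathbf e_{p+1}$ be the standard basis. Further, let

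$$\varphi(t|v)=\mathrm E[Q_\omega(Y-\tau_\omega(v)+t)\mid X=v],$$

with derivatives $\varphi^{(1)}$ and $\varphi^{(2)}$ in $t$, and let

$$\gamma(\omega,v)=\varphi^{(2)}(0|v)=\mathrm E[w(Y-\tau_\omega(v))\mid X=v].$$

The assumptions of Adam and Gijbels (2022) are the following.

- **(A1)** Near $t=0$, the function $\varphi^{(2)}(t|v)$ is continuous in $t$, uniformly over $v$ near $x$. For small $t$, each of $\varphi,\varphi^{(1)},\varphi^{(2)}$ is bounded and continuous in $v$ near $x$. Also $\varphi(0|x)\ne0$.
- **(A2)** $f_X$ is continuously differentiable, and $f_X(x)>0$.
- **(A3)** For every $y$, the map $v\mapsto f_{Y|X}(y|v)$ is continuous. For $v$ near $x$, these densities have a common positive majorant $H$ such that, for some $\delta>0$ and as $t\to0$,
$$\int|\psi(y-T(y))|^{2+\delta}H(y)\,\mathrm dy<\infty,\qquad \int\{Q_\omega(y-t)-Q_\omega(y)+t\psi(y)\}^2H(y)\,\mathrm dy=o(t^2),$$
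where $T(y)=\sum_{k=0}^pb_k(y-x)^k$.
- **(A4)** $\tau_\omega$ is $p+2$ times continuously differentiable.
- **(A5)** $K$ is a continuous probability density with bounded support.
- **(A6)** For the $j$th derivative with $p-j$ even, $nh^3\to\infty$.

Their Theorem 1 asserts that, if $h\to0$ and $nh\to\infty$, then for $j=0,\dots,p$,

$$\sqrt{nh^{2j+1}}\Big[\widehat\tau_\omega^{(j)}(x)-\tau_\omega^{(j)}(x)-j!\,\beta_\omega^{(j)}(x)h^{p+1-j}\Big]\xrightarrow{\mathcal D}\mathcal N\big(0,\ j!^2\sigma_j^2\big). \tag{4}$$

Here

$$\beta_\omega^{(j)}(x)=\mathbf e_{j+1}^{\mathrm T}\mathbf S^{-1}\Big\{b_{p+1}\mathbf c_p+h\Big(b_{p+2}+b_{p+1}\frac{f_X'(x)}{f_X(x)}\Big)\widetilde{\mathbf c}_p\Big\},$$

and $\sigma_j^2=\mathbf e_{j+1}^{\mathrm T}\boldsymbol\Sigma\,\mathbf e_{j+1}$ with

$$\boldsymbol\Sigma=\frac{\mathrm E[\psi^2(Y-\tau_\omega(x))\mid X=x]}{\gamma^2(\omega,x)f_X(x)}\ \mathbf S^{-1}\mathbf S^*\mathbf S^{-1}.$$

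In their notation $\psi=2L_\omega$ and $\mathbf S^{-1}=\operatorname{adj}(\mathbf S)/\det(\mathbf S)$. We measure the error in the bias coefficient by the nonrandom quantity

$$R_j(h)=h^{-(p+1)}\,\mathbf e_{j+1}^{\mathrm T}(\boldsymbol\theta_h-\boldsymbol\theta^\circ)-\beta_\omega^{(j)}(x).$$

**Theorem 1** *Assume (A1)–(A5), $h\to0$ and $nh\to\infty$. Then the following hold for $j=0,\dots,p$.*

*(i) $R_j(h)\to0$, and*

$$\sqrt{nh^{2j+1}}\Big[\widehat\tau_\omega^{(j)}(x)-\tau_\omega^{(j)}(x)-j!\,\{\beta_\omega^{(j)}(x)+R_j(h)\}h^{p+1-j}\Big]\xrightarrow{\mathcal D}\mathcal N\big(0,\ j!^2\sigma_j^2\big). \tag{5}$$

*Jointly, $\sqrt{nh}\,(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.*

*(ii) Statement (4) holds if and only if $\sqrt{nh^{2p+3}}\,R_j(h)\to0$. In particular, it holds whenever $nh^{2p+3}=O(1)$.*

See Appendix A.1 for the proof.

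**Remark 1** Assumption (A6) is not needed. From (A1) we use only that $\varphi(0|\cdot)$ is finite near $x$ and continuous at $x$. From (A3) we use only the continuity of $f_{Y|X}(y|\cdot)$ at $x$. Neither the majorant $H$ nor a moment of order above two enters the proof.

**Remark 2** The convergence in (5) also holds conditionally on $X_1,\dots,X_n$, in the sense that the conditional distribution functions converge in probability. See Appendix A.5.

## 4 Large bandwidths

The condition $nh^{2p+3}=O(1)$ covers the order $n^{-1/(2p+3)}$ of the optimal bandwidth in Adam and Gijbels (2022, Sect. 5). Their proof uses the condition implicitly. It treats the normalized score at $\boldsymbol\theta^\circ$ as having a bounded second moment, whereas the mean of that score is in general of order $\sqrt{nh^{2p+3}}$. This section describes what happens to (4) for larger bandwidths. It is not used in the proof of Theorem 1.

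### 4.1 The second-order bias

**Proposition 1** *In addition to the assumptions of Theorem 1, let $(t,v)\mapsto\varphi^{(2)}(t|v)$ be differentiable at $(0,x)$. Write $\gamma=\gamma(\omega,x)$, let $\gamma'$ be its derivative in $x$, and put*

$$\kappa=\frac{f_X'(x)}{f_X(x)}+\frac{\gamma'}{\gamma},\qquad \lambda=\frac{\partial_t\varphi^{(2)}(0|x)}{2\gamma}.$$

*Then $R_j(h)=hD_j+o(h)$, where*

$$D_j=b_{p+1}\,\mathbf e_{j+1}^{\mathrm T}\mathbf S^{-1}\Big\{\frac{\gamma'}{\gamma}\,\widetilde{\mathbf c}_p-\kappa\,\widetilde{\mathbf S}\mathbf S^{-1}\mathbf c_p\Big\}+\mathbb 1\{p=0\}\,\lambda\,b_1^2(\mu_2-\mu_1^2).$$

*Hence, if $nh^{2p+5}=O(1)$, then (4) holds with $\beta_\omega^{(j)}(x)+hD_j$ in place of $\beta_\omega^{(j)}(x)$. If $K$ is symmetric and $p-j$ is odd, then $D_j=0$.*

The proof is in Appendix A.3. Second-order terms of this kind are known: see Ruppert and Wand (1994) for least squares, and Kong et al. (2010) for the mean of the leading term in M-regression.

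**Example 1** (*Local linear slope.*) Take $p=j=1$, $x=0$, any $\omega$, a symmetric kernel satisfying (A5), and $h=n^{-1/7}$. Let $Y=X^2+\epsilon$, with independent $X\sim\mathcal N(1,1)$ and $\epsilon\sim\mathcal N(0,1)$. Then $\tau_\omega(v)$ equals $v^2$ plus a constant, and $\varphi(t|v)$ is smooth and free of $v$.

All of (A1)–(A6) hold. For (A3), take $H(y)=Ce^{-y^2/4}$ and note that

$$|Q_\omega(y-t)-Q_\omega(y)+t\psi(y)|\le t^2. \tag{6}$$

Here $b_2=1$, $\gamma'=0$ and $\kappa=1$, so $D_1=-\mu_2$. Since $nh^7=1$, the left side of (4) converges to $\mathcal N(-\mu_2,\sigma_1^2)$. Thus (4) fails.

### 4.2 Sharpness of the bandwidth condition

**Proposition 2** *Let $\omega\ne1/2$ and $0\le j\le p$, and let $K$ satisfy (A5). Take any bandwidth sequence with $h\to0$, $nh\to\infty$ and $nh^{2p+3}$ unbounded. Then some distribution of $(X,Y)$ satisfies (A1)–(A4) at $x=0$ and violates (4).*

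The proof is in Appendix A.4. For $\omega\ne1/2$, it follows that (4) holds for all distributions allowed by the assumptions exactly when $nh^{2p+3}=O(1)$.

## 5 Further discussion and conclusion

A proof by convexity, even in the form of Hjort and Pollard (1993), has four steps before the central limit theorem for the score can be used. It expands the expected criterion to second order, bounds the variance of the remainder, upgrades pointwise convergence to uniform convergence, and passes from criteria to their minimizers. The bias needs a separate calculation.

Identity (3) and Lemma 2 replace these four steps, and the same identity and lemma give the bias. The law of large numbers is applied only to fixed bounded functions. Because the score at $\boldsymbol\theta_h$ has mean exactly zero, the bias never has to be compared with the standard deviation. This is why Theorem 1(i) needs no upper rate for $h$.

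The simplification depends on the slopes of $\psi$ being bounded above and away from zero. It does not extend to the quantile check function, which the convexity method does cover.

## Appendix

Throughout, $g=\gamma(\omega,x)f_X(x)>0$ and $C$ denotes a generic constant. Limits of random quantities are in probability unless marked otherwise.

### A.1 Proof of Theorem 1

We apply (3) twice, with the help of the two lemmas in Appendix A.2.

*Step 1: the population.* Take $M=M_h$, $\boldsymbol\alpha=\boldsymbol\theta^\circ$ and $s(u)=\tau_\omega(x+hu)$. Then $\mathbf V=\mathbf 0$ by (1). Taylor's formula gives $r(u)=h^{p+1}\{b_{p+1}u^{p+1}+o(1)\}$ uniformly on $I$. By Lemma 2, identity (3) reads

$$\{g\mathbf S+o(1)\}(\boldsymbol\theta_h-\boldsymbol\theta^\circ)=h^{p+1}\{g\,b_{p+1}\mathbf c_p+o(1)\}.$$

Therefore

$$\boldsymbol\theta_h-\boldsymbol\theta^\circ=h^{p+1}\{b_{p+1}\mathbf S^{-1}\mathbf c_p+o(1)\}. \tag{A.1}$$

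This shows that $R_j(h)\to0$ and that $\boldsymbol\theta_h\to\tau_\omega(x)\mathbf e_1$.

*Step 2: the sample.* Take $M=\widehat M$, $\boldsymbol\alpha=\boldsymbol\theta_h$ and $r=0$. With $\boldsymbol\xi_h(u,y)=\mathbf z\,\psi(y-\mathbf z^{\mathrm T}\boldsymbol\theta_h)$,

$$\sqrt{nh}\,\mathbf V=\sum_{i=1}^n\boldsymbol\zeta_i,\qquad \boldsymbol\zeta_i=(nh)^{-1/2}K(U_i)\,\boldsymbol\xi_h(U_i,Y_i).$$

The $\boldsymbol\zeta_i$ are independent, and they are centred because $\boldsymbol\theta_h$ solves (2). On $I\times\mathbb R$ we have $\|\boldsymbol\xi_h\|^2\le C(1+y^2)$ and $\boldsymbol\xi_h\to\mathbf z\,\psi(y-\tau_\omega(x))$ pointwise. Lemma 1 therefore gives, for every $\eta>0$,

$$\sum_i\mathrm E[\boldsymbol\zeta_i\boldsymbol\zeta_i^{\mathrm T}]=M_h[K\boldsymbol\xi_h\boldsymbol\xi_h^{\mathrm T}]\to\boldsymbol\Gamma:=f_X(x)\,\mathrm E[\psi^2(Y-\tau_\omega(x))\mid X=x]\,\mathbf S^*,$$

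$$\sum_i\mathrm E\big[\|\boldsymbol\zeta_i\|^2\mathbb 1\{\|\boldsymbol\zeta_i\|>\eta\}\big]=M_h\big[K\|\boldsymbol\xi_h\|^2\,\mathbb 1\{K\|\boldsymbol\xi_h\|>\eta\sqrt{nh}\}\big]\to0 .$$

For independent centred vectors, these two limits imply $\sum_i\boldsymbol\zeta_i\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\boldsymbol\Gamma)$. This is the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). In particular $\mathbf V\to\mathbf 0$. By Lemma 2, identity (3) reads

$$\{g\mathbf S+o_P(1)\}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)=\mathbf V. \tag{A.2}$$

Slutsky's lemma gives $\sqrt{nh}\,(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, since $g^{-2}\mathbf S^{-1}\boldsymbol\Gamma\mathbf S^{-1}=\boldsymbol\Sigma$. Coordinate $j+1$, multiplied by $j!$, is (5). This proves (i).

The left sides of (4) and (5) differ by the nonrandom amount $j!\sqrt{nh^{2p+3}}\,R_j(h)$. A nonrandom shift preserves a limit law if and only if it tends to zero. This proves (ii). $\square$

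### A.2 Two lemmas

Both lemmas are stated under the assumptions of Theorem 1.

**Lemma 1** *Let $G_n$ be nonrandom measurable functions on $I\times\mathbb R$ with $|G_n|\le C(1+y^2)$ and $G_n\to G$ pointwise. Then $M_h[G_n]\to M_0[G]$. Moreover, $\widehat M[G]\to M_0[G]$ for every bounded measurable $G$.*

*Proof* By (A2) and (A3), the integrands $F_n=K(u)G_n(u,y)f(x+hu,y)$ converge pointwise to the integrand of $M_0[G]$. Since $Q_\omega(y)\ge ay^2/2$ and $\tau_\omega$ is bounded near $x$,

$$|F_n|\le\overline F_n:=CK(u)\{1+Q_\omega(y-\tau_\omega(x+hu))\}f(x+hu,y).$$

The majorants $\overline F_n$ also converge pointwise, and

$$\iint\overline F_n=C\int K(u)\{1+\varphi(0|x+hu)\}f_X(x+hu)\,\mathrm du\to C\{1+\varphi(0|x)\}f_X(x),$$

which is the integral of their limit. Fatou's lemma applied to $\overline F_n\pm F_n$ proves the first claim. This is the form of dominated convergence in Pratt (1960).

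The second claim follows from Chebyshev's inequality, because $\widehat M[G]$ has mean $M_h[G]$ and variance at most $M_h[KG^2]/(nh)\to0$. $\square$

**Lemma 2** *In (3), with $M=M_h$ or $M=\widehat M$, suppose that $\boldsymbol\alpha\to\tau_\omega(x)\mathbf e_1$, $\sup_I|r|\to0$ and $\mathbf V\to\mathbf 0$. Then $M[Wu^k]\to g\mu_k$ for every integer $k\ge0$.*

*Proof* Since $W\ge a$, the smallest eigenvalue of $M[W\mathbf z\mathbf z^{\mathrm T}]$ is at least that of $aM[\mathbf z\mathbf z^{\mathrm T}]$. By Lemma 1, the latter matrix tends to the positive definite matrix $af_X(x)\mathbf S$. Since $W\le2$, the right side of (3) tends to zero. Hence $\boldsymbol\theta-\boldsymbol\alpha\to\mathbf 0$.

Fix $\eta>0$. With probability tending to one, both $s(u)$ and $\mathbf z^{\mathrm T}\boldsymbol\theta$ are then within $\eta$ of $\tau_\omega(x)$ for all $u\in I$. On that event, if $|y-\tau_\omega(x)|>\eta$, both residuals have the sign of $y-\tau_\omega(x)$, so that $W=w(y-\tau_\omega(x))$. Thus

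$$\big|M[Wu^k]-M[w(y-\tau_\omega(x))u^k]\big|\le2M\big[|u|^k\,\mathbb 1\{|y-\tau_\omega(x)|\le\eta\}\big].$$

By Lemma 1, $M[w(y-\tau_\omega(x))u^k]\to g\mu_k$, and the right side tends to a constant multiple of $P(|Y-\tau_\omega(x)|\le\eta\mid X=x)$. This probability vanishes as $\eta\downarrow0$, because $Y$ has a conditional density. $\square$

### A.3 Proof of Proposition 1

The formulas up to (A.3) need only the assumptions of Theorem 1. Let $r$ be as in Step 1, and put

$$\pi(u)=u^{p+1}-\mathbf z^{\mathrm T}\mathbf S^{-1}\mathbf c_p,\qquad K_j(u)=\mathbf e_{j+1}^{\mathrm T}\mathbf S^{-1}\mathbf z\,K(u).$$

By (A.1), uniformly on $I$,

$$d(u):=\tau_\omega(x+hu)-\mathbf z^{\mathrm T}\boldsymbol\theta_h=r(u)-\mathbf z^{\mathrm T}(\boldsymbol\theta_h-\boldsymbol\theta^\circ)=h^{p+1}\{b_{p+1}\pi(u)+o(1)\}.$$

Define $\rho$ by

$$g\{1+\rho(u)\}=f_X(x+hu)\int_0^1\varphi^{(2)}\big(t\,d(u)\,\big|\,x+hu\big)\,\mathrm dt .$$

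Since $\varphi^{(1)}(0|v)=0$, we have $f_X(x+hu)\,\varphi^{(1)}(d(u)|x+hu)=g\{1+\rho(u)\}d(u)$. Equation (2) for $M_h$ therefore says that $\int K\mathbf z\,(1+\rho)\,d\,\mathrm du=\mathbf 0$. Substituting $d=r-\mathbf z^{\mathrm T}(\boldsymbol\theta_h-\boldsymbol\theta^\circ)$ in the term without $\rho$ gives

$$\mathbf e_{j+1}^{\mathrm T}(\boldsymbol\theta_h-\boldsymbol\theta^\circ)=\int K_j(u)\{r(u)+\rho(u)d(u)\}\,\mathrm du. \tag{A.3}$$

By (A2), (A4) and the differentiability of $\varphi^{(2)}$, uniformly on $I$,

$$r(u)=b_{p+1}(hu)^{p+1}+b_{p+2}(hu)^{p+2}+o(h^{p+2}),\qquad \rho(u)=\kappa hu+\lambda d(u)+o(h).$$

Insert these in (A.3) and subtract $h^{p+1}\beta_\omega^{(j)}(x)$. The result is

$$\frac{R_j(h)}h=b_{p+1}\Big\{\kappa\int K_j\,u\,\pi\,\mathrm du-\frac{f_X'(x)}{f_X(x)}\int K_j\,u^{p+2}\,\mathrm du\Big\}+h^p\lambda\,b_{p+1}^2\int K_j\,\pi^2\,\mathrm du+o(1).$$

The first two integrals equal $\mathbf e_{j+1}^{\mathrm T}\mathbf S^{-1}(\widetilde{\mathbf c}_p-\widetilde{\mathbf S}\mathbf S^{-1}\mathbf c_p)$ and $\mathbf e_{j+1}^{\mathrm T}\mathbf S^{-1}\widetilde{\mathbf c}_p$. The third matters only for $p=0$, where it equals $\mu_2-\mu_1^2$. This gives $D_j$, and the corrected form of (4) follows from (5).

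If $K$ is symmetric, the entries of $\mathbf S^{-1}$ with odd index sum vanish. So $K_j$ has the parity of $j$, and $\pi$ has the parity of $p+1$. When $p-j$ is odd, the first two integrands are odd and $p\ge1$, so $D_j=0$. $\square$

### A.4 Proof of Proposition 2

*A family of models.* Let $\ell$ be a continuous density supported in $[1,2]$. For $m\in(0,1)$, put $c=(1-\omega)(1-m)/(\omega m)$. The density

$$m\,c^{-1}\ell(y/c)+(1-m)\,\ell(-y)$$

vanishes near zero and has $\omega$-expectile zero. The mean of $w$ under it is $2\{\omega m+(1-\omega)(1-m)\}$. Since $\omega\ne1/2$, two values of $m$ give densities $\ell_0,\ell_1$ for which these means $\gamma_0,\gamma_1$ differ.

Let $f_X$ be a smooth density that is constant and positive near $0$. Let $q:\mathbb R\to[0,1]$ be continuous with $q(0)=0$. Given $X=v$, let $Y-v^{p+1}$ have density $\{1-q(v)\}\ell_0+q(v)\ell_1$. Then $\tau_\omega(v)=v^{p+1}$, and $\varphi,\varphi^{(1)},\varphi^{(2)}$ are affine in $q(v)$. For small $|t|$,

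$$\varphi^{(2)}(t|v)=\gamma_0+(\gamma_1-\gamma_0)q(v).$$

For $|v|\le1$, the conditional densities are uniformly bounded and supported in a common compact set. Hence (A1)–(A4) hold, using $H(y)=Ce^{-y^2/4}$ and (6).

In this model $r(u)=(hu)^{p+1}$ and $\beta_\omega^{(j)}(0)=\int K_ju^{p+1}\,\mathrm du$. For small $h$ we have $\rho(u)=\Delta\,q(hu)$ on $I$, where $\Delta=(\gamma_1-\gamma_0)/\gamma_0\ne0$. By (A.3),

$$R_j(h)=\Delta\int K_j(u)\,q(hu)\{\pi(u)+o(1)\}\,\mathrm du, \tag{A.4}$$

with the $o(1)$ uniform on $I$.

*The choice of $q$.* The function $K_j\pi$ is continuous and not identically zero. So there is a continuous $B:\mathbb R\to[0,1]$, with compact support not containing $0$, such that $J=\int K_j\pi B\,\mathrm du\ne0$.

Choose a subsequence $n_i$, with decreasing bandwidths $h_i$, such that $h_{i+1}/h_i\to0$ and the numbers $\eta_i=(n_ih_i^{2p+3})^{-1/2}$ are at most one and decrease to zero. Put

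$$q(v)=\sup_l\ \eta_lB(v/h_l).$$

This function is continuous, being a uniform limit of finite maxima. It takes values in $[0,1]$, and $q(0)=0$.

For large $i$, the terms with $l<i$ in $q(h_iu)$ vanish for all $u\in I$, so $q(h_iu)/\eta_i\le1$ there. For each fixed $u\ne0$, the terms with $l>i$ also vanish eventually, so $q(h_iu)/\eta_i\to B(u)$. Dominated convergence in (A.4) gives

$$\sqrt{n_ih_i^{2p+3}}\,R_j(h_i)=R_j(h_i)/\eta_i\to\Delta J\ne0 .$$

By Theorem 1(ii), statement (4) fails. $\square$

### A.5 Proof of Remark 2

Let $\mathbf V$ be as in Step 2. Put $\boldsymbol\xi^\circ=\mathbf z\,\psi(y-\tau_\omega(x+hu))$ and $\mathbf V^\circ=\widehat M[\boldsymbol\xi^\circ]$. Both $\mathbf V$ and $\mathbf V^\circ$ are centred, so Lemma 1 gives

$$nh\,\mathrm E\|\mathbf V-\mathbf V^\circ\|^2\le M_h[K\|\boldsymbol\xi_h-\boldsymbol\xi^\circ\|^2]\to0 .$$

By (A.2), $\sqrt{nh}\,(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)=(g\mathbf S)^{-1}\sqrt{nh}\,\mathbf V^\circ+o_P(1)$. Markov's inequality shows that the remainder is also conditionally negligible, in probability.

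Given $X_1,\dots,X_n$, the summands of $\sqrt{nh}\,\mathbf V^\circ$ are independent, and they are centred by (1). Their total conditional covariance has mean tending to $\boldsymbol\Gamma$. Its entries have variance $O(1/(nh))$, because $\psi^2\le4Q_\omega$ and $\varphi(0|\cdot)$ is bounded near $x$. The conditional Lindeberg sums are nonnegative and have means tending to zero, as in Step 2. Both Lindeberg–Feller conditions thus hold in probability. Applying that theorem along almost surely convergent subsequences proves the claim. $\square$

## References

Adam, C., Gijbels, I. (2022). Local polynomial expectile regression. *Annals of the Institute of Statistical Mathematics, 74*, 341–378.

Cramér, H. (1946). *Mathematical methods of statistics*. Princeton: Princeton University Press.

Daouia, A., Padoan, S. A., Stupfler, G. (2022). Extreme expectile estimation for short-tailed data, with an application to market risk assessment. arXiv:2210.02056.

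Fan, J., Gijbels, I. (1996). *Local polynomial modelling and its applications*. London: Chapman & Hall.

Fan, J., Hu, T., Truong, Y. (1994). Robust non-parametric function estimation. *Scandinavian Journal of Statistics, 21*, 433–446.

Fernandes, M., Henriques, V., Mendes, E. F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *The Annals of Statistics, 44*, 2661–2694.

Guerre, E., Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory, 28*, 87–129.

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Holzmann, H., Klar, B. (2016). Expectile asymptotics. *Electronic Journal of Statistics, 10*, 2355–2371.

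Hong, S.-Y. (2003). Bahadur representation and its applications for local polynomial estimates in nonparametric M-regression. *Journal of Nonparametric Statistics, 15*, 237–251.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statistics and Probability Letters, 20*, 149–153.

Kong, E., Linton, O., Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory, 26*, 1529–1564.

Newey, W., Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica, 55*, 819–847.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory, 7*, 186–199.

Pratt, J. W. (1960). On interchanging limits and integrals. *The Annals of Mathematical Statistics, 31*, 74–77.

Ruppert, D., Wand, M. P. (1994). Multivariate locally weighted least squares regression. *The Annals of Statistics, 22*, 1346–1370.

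van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Yao, Q., Tong, H. (1996). Asymmetric least squares regression estimation: A nonparametric approach. *Journal of Nonparametric Statistics, 6*, 273–292.
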